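# Approximate Implication for Graphoids Characterizes the Odds Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic graphical models are used to deduce conditional independence (CI) statements from a small set of assumed ones. Kenig studied this process when the assumptions hold only approximately and errors are measured by conditional mutual information. She proved that in a Bayesian network the error of a deduced CI is at most the total error of the assumptions. In a Markov network there is no such bound with any finite factor, because the intersection axiom has no approximate form.

We ask which other measures of error behave better, and we find all of them. The five graphoid axioms hold approximately for a measure of dependence if and only if it is, up to constant factors, a nondecreasing doubling function of the largest conditional log odds ratio. No continuity or other regularity is assumed. For the log odds ratio itself, the optimal factors are $1$ for Markov networks and $2$ for Bayesian networks.

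We also prove that the trade-off is unavoidable. Apart from measures that only record whether a CI holds, every measure with factor $1$ for Bayesian networks loses the intersection axiom. Every additive measure that keeps the intersection axiom has factor at least $2$. Finally, with the same exception, no measure admits approximate forms of all valid implications among four variables.

## 1 Introduction

A conditional independence (CI) statement $X\bot Y|Z$ says that once $Z$ is known, $Y$ is irrelevant to $X$. A graphical model is built from a short list of such statements. A Bayesian network uses its *recursive basis*, which has one CI per vertex. A Markov network uses one CI per missing edge. Further CIs are then read from the graph. This is justified by the four *semi-graphoid axioms* in the directed case. The undirected case needs a fifth axiom, *intersection*, which is valid for strictly positive distributions [7, 17].

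Since CIs found in data are not exact, one would like to bound the error of a consequent by a constant times the total error of its antecedents. An implication with this property is said to *relax* [12]. Kenig [10, 11] proved that $d$-separation in Bayesian networks relaxes with factor $1$. She also proved that the intersection axiom does not relax, even for strictly positive distributions [11].

Both results measure error by conditional mutual information. It is therefore natural to ask whether the second is a fact about Markov networks or a fact about Shannon's measure. *For which measures of dependence do the graphoid axioms relax? Can one of them support Markov networks and keep the factor $1$ for Bayesian networks?*

**Results.** We allow as a measure any nonnegative function of the joint distribution of $(X,Y,Z)$ that vanishes exactly when $X\bot Y|Z$. One such measure is $\omega(X;Y|Z)$, the largest log odds ratio between two values of $X$ and two values of $Y$, given a value of $Z$. Table 1 summarizes what we prove.

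We first show that under $\omega$, Markov networks relax with factor $1$ and Bayesian networks with factor $2$ (Theorem 4.1). This part is elementary.

Our main result is the converse. Every measure for which the graphoid axioms relax is within constant factors of a function of $\omega$, and we determine which functions occur (Theorem 4.2). If the measure is additive over independent systems, as mutual information is, then it is within constant factors of $\omega$ itself.

Two impossibility results follow. Call a measure *degenerate* if its nonzero values lie between two positive constants. For every nondegenerate measure, a $1$-relaxation of $d$-separation rules out any relaxation of the intersection axiom (Theorem 4.3). Thus Kenig's positive theorem implies her negative one. Moreover, no nondegenerate measure relaxes the graphoid axioms together with a certain four-variable rule of Studený (Theorem 4.4).

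The proofs rest on a statement about derivations alone. Suppose that we may introduce auxiliary variables and use any exact CI as a side premise. Then an approximate CI $q$ yields *every* approximate CI $p$ with $\omega(p)\le 2\omega(q)$ in at most $48$ applications of the axioms, whatever their distributions and domains (Theorem 4.5).

| Measure | Bayesian networks | Markov networks | Studený's rule |
|---|---|---|---|
| Mutual information | $1$ [10, 11] | $\infty$ [11] | $1$ [19] |
| Log odds ratio $\omega$ | $2$ | $1$ | $\infty$ |
| $\omega^\gamma$, where $0<\gamma\le1$ | $2^\gamma$ | $1$ | $\infty$ |
| Any nondegenerate measure with both network factors finite | $>1$ | finite | $\infty$ |
| Any additive measure with both network factors finite | $\ge2$ | finite | $\infty$ |

*Table 1: Optimal relaxation factors over strictly positive distributions. The last four rows follow from Theorems 4.1, 4.3 and 4.4.*

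**Related Work.** Kenig and Suciu [12] introduced the relaxation problem. They proved that for mutual information every implication valid for all polymatroids relaxes. Building on Kaced and Romashchenko [9], they also gave a valid implication that does not. Kenig [10, 11] developed the theory for graphical models. These works keep the measure fixed and vary the implication.

Another response to the failure of intersection is to restrict the distribution. Boege [4] surveys the conditions under which the exact axiom holds. Related entropy inequalities, whose constants depend on the distribution, are studied under the name of approximate tensorization [5]. Our constants are uniform over all strictly positive distributions.

The quantity $\omega$ is classical. For constant $Z$ it is Birkhoff's projective diameter of a positive matrix [3]. Mooij and Kappen [14] use it to measure the strength of a potential. Chan and Darwiche [6] use the associated metric in the sensitivity analysis of Bayesian networks. Our proof of Theorem 4.1 combines ratio estimates of this familiar kind with the standard proofs of the exact Markov properties [13, 17].

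Axioms for measures of dependence go back to Rényi [18]; see also [15]. The closest characterizations known to us are those of Edwards [8], Altham [1], and Negri and Sprumont [16]. They assume that a measure on two-way tables is unchanged by rescaling rows and columns, and conclude that it depends only on the collection of all odds ratios. We assume no such invariance. Our hypotheses are the rules of inference, and our conclusion involves a single number.

**Organization.** Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 proves the bounds for the odds ratio. Section 6 contains the main construction, and Section 7 deduces the classification from it. Sections 8 and 9 prove the two impossibility results. Section 10 concludes.

## 2 Preliminaries

All random variables (RVs) have finite domains, and **all joint distributions are strictly positive**. A set of RVs is identified with the RV formed by its tuple of values, and $\emptyset$ with a constant. Juxtaposition denotes union. Logarithms are natural unless a base is shown.

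We say that a new RV $V$ is *drawn from* $U$ if its conditional distribution, given all RVs defined so far, is strictly positive and depends only on $U$. Adding such an RV preserves strict positivity.

### 2.1 Conditional Independence and Its Measures

A *triple* $p=(X;Y|Z)$ is a joint distribution of three RVs, taken up to renaming the values of each. It is *exact* if $X\bot Y|Z$, and *dependent* otherwise. The *product* of two triples is $(X_1X_2;Y_1Y_2|Z_1Z_2)$, formed from independent copies of them.

**Definition 2.1.** A *dependence measure* is a function $D$ from triples to $[0,\infty)$ that vanishes precisely on the exact triples. It is *additive* if its value on a product is the sum of its values on the factors. It is *degenerate* if there are constants $0<c\le c'$ with $c\le D(p)\le c'$ for every dependent $p$. We write $D\asymp D'$ if each of $D,D'$ is at most a constant multiple of the other.

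An additive measure is unbounded, and hence nondegenerate. Conditional mutual information is an example.

**Axioms for Conditional Independence.** The *graphoid axioms* are the following implications. The first four are the *semi-graphoid axioms*.

1. Symmetry: $(X;Y|Z)\Rightarrow(Y;X|Z)$.
2. Decomposition: $(X;YW|Z)\Rightarrow(X;Y|Z)$.
3. Weak union: $(X;YW|Z)\Rightarrow(X;Y|WZ)$.
4. Contraction: $(X;Y|Z),\ (X;W|YZ)\Rightarrow(X;YW|Z)$.
5. Intersection: $(X;Y|WZ),\ (X;W|YZ)\Rightarrow(X;YW|Z)$.

### 2.2 Background on the Odds Ratio

For a triple $p=(X;Y|Z)$, define
$$
\omega(p)=\max_{x,x',y,y',z}\ \log\frac{p(x,y,z)\,p(x',y',z)}{p(x,y',z)\,p(x',y,z)}. \tag{1}
$$
We call the fractions in (1) *odds ratios*. They all equal $1$ exactly when each matrix $p(\cdot,\cdot,z)$ has rank one, so $\omega$ is a dependence measure. It is additive because odds ratios multiply under products. It takes every value in $[0,\infty)$, already on $2\times2$ tables. Odds ratios do not change when $p$ is multiplied by a positive function of the form $f(x,z)g(y,z)$.

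**Lemma 2.2.** *Let $t=\omega(X;Y|Z)$. For all $x,x',y,z$,*
$$
\frac{p(y|x,z)}{p(y|x',z)}\le e^{t}
\qquad\text{and}\qquad
e^{-t}\le\frac{p(y|x,z)}{p(y|z)}\le e^{t}.
$$
*The same holds with $X$ and $Y$ exchanged.*

*Proof.* By (1), $p(y|x,z)p(y'|x',z)\le e^t p(y|x',z)p(y'|x,z)$. Summing over $y'$ gives the first inequality. The second follows because $p(y|z)$ is an average of the numbers $p(y|x',z)$. Finally, (1) is symmetric in $X$ and $Y$. ∎

## 3 Relaxation with Respect to a Dependence Measure

For a set $\Sigma$ of CIs over jointly distributed RVs, let $D(\Sigma)=\sum_{\sigma\in\Sigma}D(\sigma)$.

**Definition 3.1.** Let $\lambda\ge1$. A class of implications *$\lambda$-relaxes for $D$* if $D(\tau)\le\lambda D(\Sigma)$ for every implication $\Sigma\Rightarrow\tau$ in the class and every strictly positive distribution of its variables. The class *relaxes* if it $\lambda$-relaxes for some finite $\lambda$.

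As in [11, 12], the factor may depend neither on the distribution nor on the sizes of the domains.

### 3.1 Markov Networks

Let $G$ be an undirected graph on a set $\Omega$ of RVs. The set $\Sigma_{\rm pair}$ contains one CI $(u;v|\Omega\setminus uv)$ for each pair of non-adjacent vertices. By *graph separation* we mean the class of implications $\Sigma_{\rm pair}\Rightarrow(A;B|C)$, over all graphs $G$ and disjoint sets $A,B,C$ such that every path from $A$ to $B$ meets $C$.

Intersection is the special case in which $Y,W,Z$ form a triangle and $X$ is adjacent only to $Z$.

### 3.2 Bayesian Networks

Let $G$ be a directed acyclic graph (DAG) with topological order $X_1,\dots,X_n$, and let $\pi_i$ be the set of parents of $X_i$. The recursive basis $\Sigma_{\rm RB}$ consists of the CIs
$$
\sigma_i=(X_i;\,X_1\cdots X_{i-1}\setminus\pi_i\,|\,\pi_i),\qquad 1\le i\le n .
$$
A trail is *blocked* by $C$ if it has an inner vertex of one of two kinds: a head-to-head vertex that is outside $C$ and has no descendant in $C$, or any other inner vertex that lies in $C$. The set $C$ *$d$-separates* $A$ from $B$ if it blocks all trails between them. By *$d$-separation* we also mean the class of the corresponding implications $\Sigma_{\rm RB}\Rightarrow(A;B|C)$, over all DAGs.

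The *moral graph* of a DAG is the undirected graph obtained by turning each set $\{X_i\}\cup\pi_i$ into a clique.

**Theorem 3.2** ([13]). *Let $A,B,C$ be disjoint, and let $U$ consist of $ABC$ and all ancestors of its members. Then $C$ $d$-separates $A$ from $B$ if and only if $C$ separates $A$ from $B$ in the moral graph of $G[U]$.*

**Lemma 3.3.** *If $d$-separation relaxes for $D$, then so do the semi-graphoid axioms.*

*Proof.* Take the order $Z,Y,W,X$, with all forward edges among $Z,Y,W$, and with $Z$ the only parent of $X$. The only nontrivial member of the basis is $(X;YW|Z)$. The CIs $(X;Y|Z)$, $(X;Y|WZ)$ and $(YW;X|Z)$ are $d$-separations. This gives decomposition, weak union and, for constant $W$, symmetry.

Next take the order $Z,X,Y,W$, with edges from $Z$ to all other vertices and the edge $Y\to W$. The nontrivial members of the basis are $(Y;X|Z)$ and $(W;X|YZ)$, and $(X;YW|Z)$ is a $d$-separation. Together with symmetry, this gives contraction. ∎

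## 4 Formal Statement of Results and Their Consequences

We start with a measure for which both kinds of network relax.

**Theorem 4.1.** *For $\omega$, graph separation $1$-relaxes and $d$-separation $2$-relaxes. For $\omega^\gamma$ with $0<\gamma\le1$, the factors are $1$ and $2^\gamma$.*

So a Markov network built from approximate pairwise CIs does carry a guarantee for all of its separators, provided that the errors are odds ratios. The factor does not depend on the graph, on the domains, or on how small the probabilities are.

Our main theorem says that there is essentially no other choice. A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes precisely at $0$ and satisfies $\varphi(2t)\le\kappa\varphi(t)$ for some constant $\kappa$ and all $t$.

**Theorem 4.2 (Classification).** *The graphoid axioms relax for a dependence measure $D$ if and only if $D\asymp\varphi\circ\omega$ for some gauge $\varphi$. If $D$ is additive, they relax if and only if $D\asymp\omega$.*

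A measure is free to average over the values of $Z$, or to discount unlikely values of $X$ and $Y$. The theorem shows that if the graphoid axioms relax, then such discounting gains at most a constant factor. Allowing nonlinear error bounds does not avoid the odds ratio either (Proposition 7.1).

This has a statistical cost. The $2\times2$ distribution proportional to $(1,\eta,\eta,\eta^{3/2})$ has $\omega=\frac12\log\frac1\eta$. Its total variation distance from the product distribution proportional to $(1,\eta,\eta,\eta^2)$ tends to $0$ with $\eta$. Hence, without further assumptions, no fixed number of samples can certify that such a measure is close to zero.

The next theorem shows that the factor $2$ in Theorem 4.1 is forced by the intersection axiom.

**Theorem 4.3.** *Suppose that for $D$, $d$-separation $\beta$-relaxes and the intersection axiom relaxes. Then there is a constant $M$ such that*
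$$
\frac{D(p)}{D(q)}\le M\left(\frac{\omega(p)}{\omega(q)}\right)^{\log_2\beta}
\qquad\text{whenever }0<\omega(q)\le\omega(p). \tag{2}
$$
*If $\beta=1$, then $D$ is degenerate. If $D$ is additive, then $\beta\ge2$.*

By (2), the factor $2^\gamma$ in Theorem 4.1 is optimal. Among additive measures for which both kinds of network relax, $\omega$ minimizes both factors at once.

Next, consider the following instance of Studený's cyclic rule [19]:
$$
(X;Y_1|Y_2),\ (X;Y_2|Y_3),\ (X;Y_3|Y_1)\ \Rightarrow\ (X;Y_2|Y_1). \tag{3}
$$
It $1$-relaxes for mutual information, because $\sum_iI(X;Y_i|Y_{i+1})=\sum_iI(X;Y_{i+1}|Y_i)$, with indices modulo $3$.

**Theorem 4.4.** *The following are equivalent for a dependence measure $D$.*

1. *The graphoid axioms and rule (3) relax.*
2. *Every implication that is valid for strictly positive distributions relaxes.*
3. *$D$ is degenerate.*

Thus valid implications that fail to relax, as found in [11, 12], exist for every nondegenerate measure, and already on four variables.

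Finally, we state the result behind the last three theorems. A *step* from a triple $q$ to a triple $p$ is an instance of a graphoid axiom, in some strictly positive distribution, such that one antecedent is $q$, the other antecedent (if any) is exact, and the consequent is $p$. Consecutive steps may take place in different joint distributions.

**Theorem 4.5.** *If there is a step from $q$ to $p$, then $\omega(p)\le2\omega(q)$. Conversely, if $q$ is dependent and $\omega(p)\le2\omega(q)$, then $p$ can be reached from $q$ in at most $48$ steps.*

## 5 Approximate Implication for the Odds Ratio

**Lemma 5.1.** *For $\omega$, symmetry, decomposition, weak union and intersection $1$-relax. Moreover,*
$$
\omega(X;YW|Z)\le\omega(X;Y|Z)+2\,\omega(X;W|YZ). \tag{4}
$$

*Proof.* Symmetry is clear. Fix $x,x',z$, and let
$$
R(y,w)=\frac{p(x,y,w,z)}{p(x',y,w,z)},\qquad R(y)=\frac{p(x,y,z)}{p(x',y,z)}.
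$$
The odds ratios of $(X;YW|Z)$ are the quotients $R(y,w)/R(y',w')$. Those with $w=w'$ are the odds ratios of $(X;Y|WZ)$, which proves weak union. Each $R(y)$ is a weighted average of the numbers $R(y,w)$, which proves decomposition. Intersection follows from
$$
\frac{R(y,w)}{R(y',w')}=\frac{R(y,w)}{R(y',w)}\cdot\frac{R(y',w)}{R(y',w')}.
$$
For (4), write
$$
\frac{R(y,w)}{R(y',w')}=\frac{R(y)}{R(y')}\cdot\frac{p(w|x,y,z)}{p(w|x',y,z)}\cdot\frac{p(w'|x',y',z)}{p(w'|x,y',z)},
$$
and apply Lemma 2.2 to the last two factors. ∎

### Proof of Theorem 4.1

**Markov networks.** Suppose that $C$ separates $A$ from $B$. Partition $\Omega\setminus C$ into sets $A'\supseteq A$ and $B'\supseteq B$ with no edge between them. By Lemma 5.1, we may apply decomposition, and then apply intersection repeatedly on each side:
$$
\omega(A;B|C)\le\omega(A';B'|C)\le\sum_{v\in B'}\omega(A';v|\Omega\setminus A'v)\le\sum_{u\in A',\,v\in B'}\omega(u;v|\Omega\setminus uv).
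$$
The terms of the last sum come from distinct members of $\Sigma_{\rm pair}$.

**Bayesian networks.** Suppose that $C$ $d$-separates $A$ from $B$, and let $U$ be as in Theorem 3.2. Partition $U\setminus C$ into sets $A'\supseteq A$ and $B'\supseteq B$ with no edge between them in the moral graph of $G[U]$. For each $X_i\in U$, the clique $\{X_i\}\cup\pi_i$ is then disjoint from $A'$ or from $B'$.

Let $N_i$ be the set of predecessors of $X_i$ in $U$ that are not its parents. The marginal distribution of $U$ is $\prod_{X_i\in U}f_i$, where $f_i=p(X_i|\pi_iN_i)$. Decomposition gives $\omega(X_i;N_i|\pi_i)\le\omega(\sigma_i)$. By Lemma 2.2, changing the values of RVs outside $\{X_i\}\cup\pi_i$ multiplies $f_i$ by at most $e^{\omega(\sigma_i)}$.

Let $a,a'$ be values of $A'$, let $b,b'$ be values of $B'$, and let $c$ be a value of $C$. If the clique of $X_i$ is disjoint from $B'$, then
$$
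\frac{f_i(a,b,c)}{f_i(a,b',c)}\cdot\frac{f_i(a',b',c)}{f_i(a',b,c)}\le e^{2\omega(\sigma_i)}.
$$
If it is disjoint from $A'$, exchanging the two denominators gives the same bound. Multiplying over $i$, we obtain
$$
\omega(A;B|C)\le\omega(A';B'|C)\le2\,\omega(\Sigma_{\rm RB}).
$$

The claims for $\omega^\gamma$ follow from $(\sum_it_i)^\gamma\le\sum_it_i^\gamma$. ∎

## 6 Deriving One Approximate CI from Another

In this section we prove Theorem 4.5. We first reduce the given triple to one with a binary side. We then amplify its dependence, and finally use it to build the target. Since measures need not be continuous, the target distribution must be produced exactly.

**Lemma 6.1.** *If $Y'$ is drawn from $YZ$, then $(X;Y'|Z)$ is reached from $(X;Y|Z)$ in two steps.*

*Proof.* The triple $(X;Y'|YZ)$ is exact. Contraction gives $(X;YY'|Z)$, and decomposition gives $(X;Y'|Z)$. ∎

Call $(X;Y|Z)$ *balanced* if $Y$ has domain $\{0,1\}$ and is independent of $Z$. For such a triple we write $U=XZ$ and
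$$
\rho=P(Y=1),\qquad \mu=\min_uP(u),\qquad L(u)=\frac{P(Y=1|U=u)}{\rho}.
$$
Since $(Y;Z|\emptyset)$ is exact, symmetry and contraction show that
$$
(Y;U|\emptyset)\text{ is reached from }(X;Y|Z)\text{ in two steps.} \tag{5}
$$
For $t>0$, a balanced triple is a *$t$-source* if $\max L>e^t$ and $\min L<e^{-t}$.

For a probability distribution $\nu$ on the domain of $U$, let $\nu(L)=\sum_u\nu(u)L(u)$. Every number in the open interval $(\min L,\max L)$ equals $\nu(L)$ for some strictly positive $\nu$.

**Lemma 6.2.** *Let $p=(X;Y|Z)$ be any triple, let $y_*$ be a value of $Y$, and let $0<\varepsilon<1$. One can draw $Y'$ from $YZ$ so that $(X;Y'|Z)$ is balanced, with*
$$
L(x,z)=\varepsilon+(1-\varepsilon)\frac{p(y_*|x,z)}{p(y_*|z)}.
$$

*Proof.* Choose $0<\alpha<\min_zp(y_*|z)$, and set
$$
P(Y'=1|y,z)=\alpha\left(\varepsilon+(1-\varepsilon)\frac{\mathbf 1[y=y_*]}{p(y_*|z)}\right)\in(0,1).
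$$
Averaging over $p(y|z)$ gives $P(Y'=1|z)=\alpha$ for every $z$. Averaging over $p(y|x,z)$ gives the formula for $L$. ∎

### 6.1 Amplification

The next proof prescribes the posterior distributions of $U$ through an auxiliary signal. This device is the splitting argument of [2].

**Lemma 6.3.** *Let $q=(X;Y|Z)$ be balanced, with $\max L/\min L>e^t$ for some $t>0$. There is a $t$-source $q'$ such that:*

1. *$q'$ is reached from $q$ in eight steps;*
2. *$D(q')\le\beta D(q)$ for every measure $D$ for which $d$-separation $\beta$-relaxes.*

*In particular, if $q$ is an $s$-source, then $q'$ can be taken to be a $2s$-source.*

*Proof.* Choose strictly positive distributions $\nu_1,\nu_2$ with $\nu_1(L)/\nu_2(L)>e^t$. Fix $0<\xi<\mu/2$, and let $0<\eta<1$. We draw a pair $(X',W)\in\{0,1\}\times\{0,1,2\}$ from $U$. For $w\in\{1,2\}$, set
$$
P(X'=1,W=w|u)=\xi\eta\,\frac{\nu_w(u)}{P(u)},\qquad
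P(X'=0,W=w|u)=\xi(1-\eta)\frac{\nu_{3-w}(u)}{P(u)}.
$$
These four numbers are positive, and their sum is at most $2\xi/\mu<1$. Divide the remaining probability equally between the two outcomes with $W=0$.

Let $w\in\{1,2\}$. Given $W=w$, the event $X'=1$ has probability $\eta$. The conditional distribution of $U$ is $\nu_w$ if this event occurs, and $\nu_{3-w}$ if it does not. Therefore
$$
\frac{P(Y=1|X'=1,W=w)}{P(Y=1|W=w)}=\frac{\nu_w(L)}{\eta\,\nu_w(L)+(1-\eta)\,\nu_{3-w}(L)}.
$$
Choose $\eta$ so small that this is larger than $e^t$ for $w=1$ and smaller than $e^{-t}$ for $w=2$. Apply Lemma 6.2 to $(X';Y|W)$, with $y_*=1$ and small $\varepsilon$. This gives $Y'$, drawn from $YW$, such that $q'=(X';Y'|W)$ is a $t$-source.

For item 1, consider the following chain, where the labels count steps:
$$
q\xrightarrow{2}(Y;U|\emptyset)\xrightarrow{2}(Y;X'W|\emptyset)\xrightarrow{1}(Y;X'|W)\xrightarrow{1}(X';Y|W)\xrightarrow{2}q'.
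$$
The arrows are justified by (5), Lemma 6.1, weak union, symmetry, and Lemma 6.1.

For item 2, take the DAG with order $Z,Y,X,W,X',Y'$ and respective parent sets
$$
\emptyset,\quad\emptyset,\quad Z,\quad XZ,\quad XZW,\quad YW.
$$
The nontrivial members of its recursive basis are
$$
(Y;Z|\emptyset),\quad(X;Y|Z),\quad(W;Y|XZ),\quad(X';Y|XZW),\quad(Y';XZX'|YW).
$$
All of them except $q$ are exact. The only neighbor of $Y$ is $Y'$, so every trail from $X'$ to $Y'$ ends with the edge $W\to Y'$. Such a trail is blocked by $W$. Hence $q'$ is a $d$-separation, and $D(q')\le\beta D(q)$.

The final claim holds because an $s$-source has $\max L/\min L>e^{2s}$. ∎

### 6.2 Building the Target

The following lemma contains our only use of the intersection axiom. It lets us assume that, given the conditioning variable, both sides of the target are almost constant.

**Lemma 6.4.** *Let $p=(A;B|C)$ and $\eta>0$. There is an RV $S$, jointly distributed with $A$ and $B$, with the following properties. Here $p_s$ is the distribution of $(A,B)$ given $S=s$.*

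1. *$p$ is reached from $(B;A|S)$ in five steps.*
2. *For each $s$, there are values $a_s,b_s$ with $p_s(a_s)\ge1-\eta$ and $p_s(b_s)\ge1-\eta$.*
3. *All the numbers $r_s(a,b)=p_s(a,b)/(p_s(a)p_s(b))$ lie in $[e^{-\omega(p)},e^{\omega(p)}]$.*

*Proof.* Draw a noisy copy $A'$ from $A$, taking each value other than that of $A$ with a small probability $\theta>0$. Draw $B'$ from $B$ in the same way, and let $S=CA'B'$. For $s=(c,a',b')$,
$$
p_s(a,b)\propto p(a,b,c)\,P(a'|a)\,P(b'|b).
$$
As $\theta\to0$, this distribution concentrates on $(a',b')$, which gives item 2. Its odds ratios are those of $p(\cdot,\cdot,c)$, so item 3 follows from Lemma 2.2.

The triples $(B;A'|ACB')$ and $(A;B'|BC)$ are exact. Using them as side premises, we obtain
$$
(B;A|CA'B')\to(B;AA'|CB')\to(B;A|CB')\to(A;B|CB')\to(A;BB'|C)\to(A;B|C).
$$
The steps are intersection, decomposition, symmetry, intersection, and decomposition. ∎

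**Lemma 6.5.** *From a $t$-source, every triple $p$ with $\omega(p)\le t$ can be reached in $14$ steps.*

*Proof.* Let $(X;Y|Z)$ be the source, with $U,\rho,\mu,L$ as above. Let $p=(A;B|C)$, and let $m$ be the size of the domain of $A$. Apply Lemma 6.4 with $0<\eta<\min\{\mu,\rho/m\}$. It remains to reach $(B;A|S)$ in nine steps.

The finitely many numbers $r_s(a,b)$ lie in the open interval $(\min L,\max L)$. Hence, for a sufficiently small $\varepsilon\in(0,1)$, there are strictly positive distributions $\nu_{s,a,b}$ such that
$$
r_s(a,b)=\varepsilon+(1-\varepsilon)\,\nu_{s,a,b}(L)\qquad\text{for all }s,a,b. \tag{6}
$$

Take a copy of $S$, and an RV $J$ that is uniform on the domain of $A$, with $S$, $J$ and $(U,Y)$ mutually independent. Draw $\hat B$ from $UJS$, and then draw $\hat A$ from $YJS$, by the rules
$$
\begin{aligned}
P(\hat B=b\,|\,u,j,s)&=p_s(b)\,\frac{\nu_{s,j,b}(u)}{P(u)} &&\text{for }b\ne b_s,\\
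P(\hat A=a\,|\,y,j,s)&=p_s(a)\left(\varepsilon+(1-\varepsilon)\,\frac m\rho\,\mathbf 1[j=a,\ y=1]\right)&&\text{for }a\ne a_s.
\end{aligned}
$$
These numbers are positive. The first line sums to at most $\eta/\mu<1$, and the second to at most $\eta m/\rho<1$. The remaining positive probabilities are assigned to $b_s$ and $a_s$.

We check that $(\hat A,\hat B,S)$ has the distribution of $(A,B,S)$. Averaging the first rule over $u$ gives
$$
P(\hat B=b\,|\,j,s)=p_s(b). \tag{7}
$$
This holds for $b\ne b_s$, and hence also for $b=b_s$. The event $\{J=a,Y=1\}$ has probability $\rho/m$, so in the same way $P(\hat A=a|s)=p_s(a)$ for all $a$.

Now let $a\ne a_s$ and $b\ne b_s$. Since $P(U=u,Y=1)=\rho L(u)P(u)$, we have
$$
P(J=a,\ Y=1,\ \hat B=b\,|\,s)=\frac\rho m\,p_s(b)\,\nu_{s,a,b}(L).
$$
Together with (6) and (7), this gives
$$
P(\hat A=a,\hat B=b\,|\,s)=p_s(a)p_s(b)\bigl(\varepsilon+(1-\varepsilon)\nu_{s,a,b}(L)\bigr)=p_s(a,b).
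$$
The two conditional tables have the same marginals and agree outside one row and one column. They are therefore equal.

Finally, consider the chain
$$
\begin{aligned}
(X;Y|Z)&\xrightarrow{2}(Y;U|\emptyset)\xrightarrow{2}(Y;\hat BJS|\emptyset)\xrightarrow{1}(Y;\hat B|JS)\\
&\xrightarrow{1}(\hat B;Y|JS)\xrightarrow{1}(\hat B;JY|S)\xrightarrow{2}(\hat B;\hat A|S).
\end{aligned}
$$
The first arrow is (5). The second is Lemma 6.1, because the tuple $\hat BJS$ is drawn from $U$. The next two are weak union and symmetry. The fifth is contraction with $(\hat B;J|S)$, which is exact by (7). The last is Lemma 6.1. ∎

### Proof of Theorem 4.5

The first assertion follows from Lemma 5.1. For the second, let $q=(X;Y|Z)$ and $\omega(q)=4t>0$. For suitable values,
$$
\frac{q(y|x,z)}{q(y|x',z)}\cdot\frac{q(y'|x',z)}{q(y'|x,z)}=e^{4t}.
$$
After exchanging $(x,y)$ with $(x',y')$ if necessary, the first factor is at least $e^{2t}$. Apply Lemma 6.2 with $y_*=y$ and small $\varepsilon$. By Lemma 6.1, two steps lead to a balanced triple with $\max L/\min L>e^t$.

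Four applications of Lemma 6.3 give, in turn, a $t$-source, a $2t$-source, a $4t$-source and an $8t$-source. Since $\omega(p)\le8t$, Lemma 6.5 leads from the last of these to $p$. The number of steps is $2+4\cdot8+14=48$. ∎

## 7 Classification of the Measures

### Proof of Theorem 4.2

Suppose that the graphoid axioms $\lambda$-relax for $D$, and let $K=\lambda^{48}$. Since $D$ vanishes on exact triples, a step multiplies $D$ by at most $\lambda$. Theorem 4.5 gives
$$
\omega(p)\le2\omega(q)\quad\Longrightarrow\quad D(p)\le K\,D(q). \tag{8}
$$
This also holds when $q$ is exact, because then so is $p$. Define
$$
\varphi(t)=\sup\{D(p):\omega(p)\le t\}.
$$
This function is nondecreasing, and $\varphi(0)=0$. By (8), every triple $q$ satisfies
$$
D(q)\le\varphi(\omega(q))\le\varphi(2\omega(q))\le K\,D(q). \tag{9}
$$
Every $t>0$ equals $\omega(q)$ for some dependent $q$. Hence (9) shows that $0<\varphi(t)<\infty$ and $\varphi(2t)\le K\varphi(t)$. So $\varphi$ is a gauge, and $D\asymp\varphi\circ\omega$.

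Conversely, let $\varphi$ be a gauge with constant $\kappa$. By Lemma 5.1, each graphoid axiom $\Sigma\Rightarrow\tau$ satisfies $\omega(\tau)\le4\max_{\sigma\in\Sigma}\omega(\sigma)$. Hence
$$
\varphi(\omega(\tau))\le\kappa^2\sum_{\sigma\in\Sigma}\varphi(\omega(\sigma)).
$$
The axioms therefore relax for $\varphi\circ\omega$, and so for every $D\asymp\varphi\circ\omega$.

Finally, suppose that $D$ is additive and satisfies (8). Let $p,q$ be dependent, and let $k,\ell$ be positive integers with $k\,\omega(p)\le2\ell\,\omega(q)$. Apply (8) to the product of $k$ copies of $p$ and the product of $\ell$ copies of $q$. This gives $kD(p)\le K\ell D(q)$. Letting $\ell/k$ decrease to $\omega(p)/(2\omega(q))$, we obtain
$$
\frac{D(p)}{\omega(p)}\le\frac K2\cdot\frac{D(q)}{\omega(q)}.
$$
As $p$ and $q$ are arbitrary, $D\asymp\omega$. ∎

The linear form of the error bound is not what forces the odds ratio. Say that the axioms *relax continuously* if for every $\varepsilon>0$ there is $\eta>0$ such that $D(\Sigma)\le\eta$ implies $D(\tau)\le\varepsilon$, in every instance $\Sigma\Rightarrow\tau$ of an axiom.

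**Proposition 7.1.** *Suppose that the graphoid axioms relax continuously for $D$. Then for every sequence of triples, $D(q_k)\to0$ implies $\omega(q_k)\to0$. If $D$ takes arbitrarily small positive values, the converse also holds.*

*Proof.* Iterate the hypothesis $48$ times and apply Theorem 4.5. For every $\varepsilon>0$ we obtain $\eta>0$ such that
$$
D(q)\le\eta\ \text{ and }\ \omega(p)\le2\omega(q)\quad\Longrightarrow\quad D(p)\le\varepsilon. \tag{10}
$$
Suppose that $D(q_k)\to0$ while $\omega(q_k)\ge c>0$ for infinitely many $k$. Fix $p$ with $\omega(p)=c$. Then (10) gives $D(p)\le\varepsilon$ for every $\varepsilon$, although $p$ is dependent. This is a contradiction.

For the converse, fix $\varepsilon$ and choose a dependent $q$ with $D(q)\le\eta$. If $\omega(q_k)\to0$, then eventually $\omega(q_k)\le2\omega(q)$, and (10) gives $D(q_k)\le\varepsilon$. ∎

## 8 Intersection Forces a Loss in $d$-Separation

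We prove Theorem 4.3. By Lemma 3.3, all five axioms relax for $D$. Let $K$ and $\varphi$ be as in Section 7.

For every $t>0$ there is a $t$-source $q_0$ with $\omega(q_0)\le8t$. Indeed, let $Z$ be constant and let $X$ be binary. Put $L(1)=e^{2t}$ and $L(0)=e^{-2t}$, and choose the distribution of $X$ so that $L(X)$ has mean $1$. Set $P(Y=1|x)=\alpha L(x)$. For small $\alpha>0$ this is a $t$-source, and its value of $\omega$ tends to $4t$ as $\alpha\to0$.

Applying Lemma 6.3 a total of $k$ times gives a $2^kt$-source $q_k$ with $D(q_k)\le\beta^kD(q_0)$. In a balanced triple, $L(x,z)=P(Y=1|x,z)/P(Y=1|z)$. So Lemma 2.2 gives $\omega(q_k)\ge2^kt$. By (9) and the inequality $\varphi(2t)\le K\varphi(t)$,
$$
\varphi(2^kt)\le K\,D(q_k)\le K\beta^k\varphi(8t)\le K^4\beta^k\varphi(t). \tag{11}
$$

Now suppose that $0<\omega(q)\le\omega(p)$. Take $t=\omega(q)$ and $k=\lceil\log_2(\omega(p)/\omega(q))\rceil$. By (9) and (11),
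$$
D(p)\le\varphi(2^kt)\le K^5\beta^kD(q)\le K^5\beta\left(\frac{\omega(p)}{\omega(q)}\right)^{\log_2\beta}D(q).
$$
This is (2), with $M=K^5\beta$.

If $\beta=1$, then (2) and (8) together give $D(p)\le K^5D(q)$ for all dependent $p$ and $q$. Hence $D$ is degenerate.

If $D$ is additive, let $p$ be the product of $n$ copies of a dependent triple $q$. Then (2) reads $n\le Mn^{\log_2\beta}$. This holds for all $n$ only if $\beta\ge2$. ∎

## 9 The Cyclic Rule Does Not Relax

**Lemma 9.1.** *For all $s,t>0$, there is a strictly positive distribution in which each antecedent of (3) has $\omega\le s$, while the consequent has $\omega\ge t$.*

*Proof.* Let $\varepsilon=s/3$, and choose an integer $m\ge2$ with $\varepsilon m>t$. Indices are taken modulo $3$. For $0<\eta<1$, let $(Y_1,Y_2,Y_3)$ have the distribution on $\{0,\dots,m\}^3$ given by
$$
P(y)\propto\eta^{(y_1-y_2)^2+(y_2-y_3)^2+(y_3-y_1)^2}.
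$$
Define $T(y)=y_{j+1}$, where $j\in\{1,2,3\}$ is the least index maximizing $|y_j-y_{j+1}|$. Let $X$ be binary, with
$$
\log\frac{P(X=1|y)}{P(X=0|y)}=\varepsilon\,T(y).
$$
The joint distribution is strictly positive.

Fix $i$ and the values $y_i,y_{i+1}$. As $\eta\to0$, the conditional distribution of the third coordinate concentrates on the integers nearest to $(y_i+y_{i+1})/2$. For these integers there are three cases.

1. If $y_i=y_{i+1}$, all three coordinates agree, and $T=y_{i+1}$.
2. If $|y_i-y_{i+1}|=1$, all three coordinates lie in $\{y_i,y_{i+1}\}$, and $|T-y_{i+1}|\le1$.
3. If $|y_i-y_{i+1}|\ge2$, the third coordinate lies strictly between the other two. Then $i$ is the only maximizing index, and $T=y_{i+1}$.

Let $\ell_i(y_i,y_{i+1})$ be the log odds of $X=1$ given these two values. As $\eta\to0$, it converges to a number within $\varepsilon$ of $\varepsilon y_{i+1}$. In cases 1 and 3, the limit is exactly $\varepsilon y_{i+1}$. Since $X$ is binary,
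$$
\omega(X;Y_i|Y_{i+1})=\max_{a,a',b}\bigl(\ell_i(a,b)-\ell_i(a',b)\bigr),
$$
and the limit of this expression is at most $2\varepsilon<s$. On the other hand,
$$
\omega(X;Y_2|Y_1)\ge\ell_1(0,m)-\ell_1(0,0)\longrightarrow\varepsilon m>t.
$$
Any sufficiently small $\eta$ therefore gives the required distribution. ∎

### Proof of Theorem 4.4

Item 2 implies item 1, since the implications in item 1 are valid for strictly positive distributions.

Assume item 1. Let $K$ and $\varphi$ be as in Section 7, and let $\lambda'$ be a relaxation factor for (3). Given $s,t>0$, take the distribution of Lemma 9.1. By (9),
$$
\varphi(t)\le K\,D(X;Y_2|Y_1)\le K\lambda'\sum_{i=1}^3D(X;Y_i|Y_{i+1})\le3K\lambda'\varphi(s).
$$
So on $(0,\infty)$ the function $\varphi$ lies between two positive constants. By (9), $D$ is degenerate.

Assume item 3, with constants $c\le c'$. Let $\Sigma\Rightarrow\tau$ be valid for strictly positive distributions. If $\tau$ is dependent, then so is some member of $\Sigma$. Hence $D(\tau)\le(c'/c)\,D(\Sigma)$ in all cases, which is item 2. ∎

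## 10 Conclusion and Future Work

We determined all measures of dependence for which the graphoid axioms relax. Up to constant factors, they are the gauges of the largest conditional log odds ratio. Approximate inference in Markov networks is therefore possible for all strictly positive distributions. For a nondegenerate measure that also supports Bayesian networks it has three costs: rare events cannot be discounted, $d$-separation loses its factor $1$, and a rule that relaxes for mutual information no longer does.

Two questions remain open. Our derivations enlarge the domains of the variables, so the classification does not cover factors that are allowed to depend on domain sizes. It would also be interesting to describe all implications that relax for $\omega$. By Theorem 4.2, this class is the same for every additive measure for which the graphoid axioms relax.
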